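# The Price of Precision: Market Design for AI When Creators Can Copy the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to keep an AI model accurate when the people who supply its data can secretly consult it? We solve this closed-loop design problem for a stationary Gaussian state and one-time creators with square-root utility and quadratic effort costs. When each contribution and its financial stakes are small, and the learning curve is not flat, we find the asymptotically exact minimum cost over all contracts, training rules and release policies. Three results follow. First, hindsight substitutes for ground truth. Paying creators in arrears multiplies the cost of hidden effort by $1/a$, where $a$ is the data-scaling exponent, and degrading the model does not help. Second, paying on delivery calls for withholding. With a power-law learning curve and dominant incentive costs, an optimal intermediary releases a fraction $3/(3+a)$ of its precision and spends between $8.1$ and $9.5$ times as much as in arrears. Third, a curse of precision survives every mechanism. With a power-law learning curve, positive outside options and any number of creators, the least spending that sustains precision $K$ rises from order $K^{1/a}$ to order $K^{1/a+1/3}$ once effort is hidden, even if contracts can use the ground truth.

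## 1 Introduction

An AI model needs a steady supply of human work, because the world it describes keeps changing. The people who do that work can also use the model. The better it becomes, the more closely a lightly edited model output resembles an independent contribution. Can a well-designed market keep buying human information as the model improves, and at what price?

Dai, Farboodi, Golrezaei and Shahshahani (2026) identify a "curse of precision" in this loop. In their market, a better model makes human content more correlated, which lowers its price and can cap the model's performance. They propose a data intermediary and show, in a static model, that it restores efficiency when effort is contractible. They leave moral hazard open. It is therefore unclear whether the curse comes from one pricing institution or constrains all of them.

We answer this question in a version of their economy with hidden effort and risk-averse creators. Creators arrive one at a time and observe a drifting Gaussian state. Each sees the model's current answer, privately chooses the precision $h$ of her own signal at cost $ch^2/2$, and submits whatever she likes. She has square-root utility with risk aversion $r$. The intermediary controls training, release and pay. It may watermark the model, plant errors in it, delay updates, or commission extra work after a suspicious submission. It must sustain precision $K$, defined as the inverse mean squared error of the released answers.

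Our main result (Theorem 3) determines the minimum cost of doing so. It is asymptotically exact when each creator knows little relative to the model, her stakes are small relative to her wealth, and the elasticity of the learning curve stays away from zero. On top of the wage she would need if effort were observed, a creator who supplies effort $h$ must receive the premium

$$
\frac{2rc^2h^3}{\Delta}.
$$

We call $\Delta$ the *verification gap*. It is the error of the released model minus the error of the intermediary's best estimate on the day it pays her. The intermediary cannot check her work against anything it has already told her, so only the gap supports incentives. The gap is at most $1/K$, and without ground truth it must itself be bought from other creators.

This formula has three consequences. The first concerns ground truth. If pay may depend on later submissions, the gap at full release is asymptotically $a/K$, where $a$ is the elasticity of the learning curve. The lack of ground truth then multiplies the premium by $1/a$, and full release is asymptotically optimal (Theorem 4).

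The second concerns timing. If creators must be paid on delivery, the intermediary has to create a gap by holding information back. For power-law learning curves, when the premium dominates other costs, it is optimal to withhold a fraction $a/(3+a)$ of the attainable precision. This costs between $3e$ and $256/27$ times as much as paying in arrears, whatever the exponent (Theorem 5).

The third is that the curse cannot be designed away (Theorem 6). Suppose precision $K$ requires a data flow of order $K^{1/a}$, and any number of creators can be hired at a positive outside option. Spending is then of order $K^{1/a}$ with contractible effort and $K^{1/a+1/3}$ with hidden effort. If instead the number of creators is given, outside options are zero and revenue is linear in precision, there is a threshold at $a=1/2$. Above it, the best mechanism in a large market attains a vanishing share of the first-best surplus.

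Section 2 reviews earlier work. Section 3 sets up the model and bounds the cost of every mechanism. Section 4 constructs a mechanism that meets the bound, and Section 5 draws the consequences. Proofs are in the appendices.

## 2 Design Debate and Literature

One line of work studies how AI erodes its own sources. Besides Dai et al. (2026), Acemoglu, Kong and Ozdaglar (2026) show that accurate AI advice can crowd out the effort that sustains general knowledge. Le (2026) derives the equilibrium share of people who keep learning when they can ask a model about a changing world. These papers do not optimize over contracts for hidden effort. We take from Dai et al. the Gaussian signals, quadratic costs and intermediary. We model their concept drift explicitly, in the spirit of Farboodi and Veldkamp (2021), and we let creators choose how much to rely on the model.

A second line studies contracts for a worker assisted by an AI of given accuracy. Bastani and Cachon (2025) show that inducing vigilance becomes expensive as AI errors become rare. The idea that accuracy raises agency costs is theirs. Yin, Su and Li (2026) extend the divergence to general accuracy-based pay, and escape it with "sentinel" tasks on which the assistant is made to fail. Both papers assume that correctness can be checked. Here the accuracy of the AI is produced by the workers being paid, there may be no ground truth, and planted errors count against the model. Under these conditions sentinels do not remove the divergence.

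A third line buys information without verifying it. Peer prediction scores a report against other reports (Miller, Resnick and Zeckhauser, 2005), and Cai, Daskalakis and Papadimitriou (2015) use leave-one-out estimates to induce effort. Srinivasan, Karger and Chen (2023) score risk-neutral forecasters against a better-informed successor. Wu (2024) studies contracts for an agent who chooses signal precision, and Xia (2025) characterizes incentive costs when only a given noisy signal of the state is contractible. Our contract borrows leave-one-out scoring, the use of later reports, and the scoring-rule construction of Savage (1971). Our contribution is the optimum when the reference signal and the public information are both designed and both paid for. The need to withhold information under immediate payment is a relative of the paradox of Grossman and Stiglitz (1980).

Two technical ideas are also borrowed. Agency costs depend on likelihood ratios (Holmström, 1979), and under square-root utility on their variance (Kim and Suh, 1991). The link between filtering and smoothing errors behind the factor $1/a$ is a discrete-time Gaussian form of an identity of Guo, Shamai and Verdú (2005).

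## 3 Dynamic Model and the Limits of Market Design

### 3.1 Model Setup

**Production of Content.** The best answer to the query at date $t$ is $X_t$. The sequence $(X_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian, with an arbitrary spectral density $S$. A new creator arrives at each date $t=1,\dots,T$. She chooses effort $h_t\ge0$ at cost $C(h_t)=ch_t^2/2$ and privately observes

$$
y_t=\sqrt{h_t}\,X_t+n_t .
$$

The $n_t$ are independent standard normals, independent of $X$. Thus $h_t$ is the precision of her signal.

**Preferences.** A creator paid $w\ge-1/(2r)$ has payoff $u(w)-C(h)$, where $u(w)=(\sqrt{1+2rw}-1)/r$. This is square-root utility with initial wealth $1/(2r)$. Delivering utility $U\ge-1/r$ costs

$$
\psi(U)=U+\tfrac r2U^2 .
$$

Each creator's expected payoff must be at least her outside option $\underline u\ge0$. Observable effort $h$ therefore costs $\Psi(h):=\psi(\underline u+C(h))$. The parameters $S$, $c>0$, $r>0$ and $\underline u$ are common knowledge.

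**Definition 1 (Sequence of Play).** The intermediary commits to a *mechanism*, which consists of release rules and payment rules. At each date $t$:

1. The intermediary releases an answer $A_t$ and any other message, computed from earlier submissions.
2. Creator $t$ sees all releases so far, chooses $h_t$, observes $y_t$, and makes an arbitrary submission $s_t$.
3. Her payment $w_t$ is determined by the submissions made through date $t+L$.

All parties may randomize. The solution concept is Bayes–Nash equilibrium.

The *settlement lag* is $L\in\{0,1,\dots,\infty\}$. We call $L=0$ payment *on delivery* and $L=\infty$ payment *in arrears*. We also allow the regime $L=\mathrm{gt}$, in which payments, but not releases, may depend on the ground truth $X$ as well as on all submissions.

A market without ground truth needs some trusted data to start and to close. We therefore let the first and last $\lceil\sqrt T\rceil$ creators be *supervised*: the intermediary dictates their effort and sees their signals. They are a vanishing fraction of all creators.

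**Cost of Precision.** Fix a target precision $K$ with $D:=1/K<\operatorname{Var}X_0$. Write $\operatorname{avg}$ for the average over $t=1,\dots,T$. A sequence of mechanisms and equilibria, one for each $T$, *sustains* $K$ if it meets the participation constraints and

$$
\limsup_{T\to\infty}\ \operatorname{avg}\mathbb E(X_t-A_t)^2\le D .
$$

The *cost of precision* $B_L(K)$ is the infimum of $\liminf_T\operatorname{avg}\mathbb E w_t$ over all such sequences. Let $B_{\rm obs}(K)$ be the same quantity when every creator is supervised. This is the counterpart of the contractible-effort benchmark of Dai et al.

**Learning Curves.** Suppose that a signal of precision $h$ is observed at every date in $\mathbb Z$. Define

$$
P(h)=\operatorname{Var}(X_0\mid y_j,\ j<0),\qquad Q_L(h)=\operatorname{Var}(X_0\mid y_j,\ j\le L),\qquad Q_{\rm gt}(h)=0 .
$$

The *learning curve* $P$ is the error of the best model. The function $Q_L$ is the error that remains at settlement. Whenever we write $h_K$ and $a$, we assume that

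$$
P(h_K)=D,\qquad a:=-\frac{h_KP'(h_K)}{P(h_K)}>0 .
$$

Then $P(h)\le D$ exactly when $h\ge h_K$. The elasticity $a$ is the local data-scaling exponent, in the sense of Kaplan et al. (2020).

### 3.2 A Lower Bound for Every Mechanism

**Proposition 1 (Limits of Market Design).** For every $L$ and all parameter values,

$$
B_L(K)\ \ge\ \inf_{h:\,P(h)\le D}\left\{\Psi(h)+\frac{2rc^2h^3}{D-Q_L(h)+7D\sqrt{hD}}\right\}. \tag{1}
$$

The bound also holds with the denominator replaced by $D$. With contractible effort, $B_{\rm obs}(K)=\inf\{\Psi(h):P(h)\le D\}$.

The proof rests on one deviation. A creator works slightly less and fills in the missing part of her signal with the model's answer. This shifts her submission in proportion to the model's error $X_t-A_t$. The intermediary can detect the shift only to the extent that it later learns this error. Weak evidence requires volatile pay, and creators must be compensated for the volatility.

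The main difficulty is adaptivity. The intermediary could buy extra information precisely when a submission looks suspicious, a standard device in single-agent monitoring (Baiman and Demski, 1980). We show that this cannot work for most creators at once. Each additional signal is shared among the many creators whom it helps to check, and their noises are independent. The term $7D\sqrt{hD}$ bounds everything that can be gained in this way.

## 4 Mechanism Design: Attaining the Bound

### 4.1 Hindsight Scoring

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. All posterior means and expectations in the following mechanism are computed as if every creator obeys.

> **Mechanism 1 (Hindsight Scoring).** The inputs are an effort level $h\ge h_K$ and a constant $\Lambda\ge1$.
>
> 1. Ask every creator for effort $h$ and the submission $s_t=y_t/\sqrt h$. Pay supervised creators $\Psi(h)$.
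> 2. Publish each submission after adding independent Gaussian noise of variance $1/h_K-1/h$. Release the posterior mean $A_t$ of $X_t$ given the data published before $t$. Let $D_t=\mathbb E(X_t-A_t)^2$.
> 3. At settlement, compute the posterior mean $M_t$ of $X_t$ given the raw submissions $s_i$ with $i\ne t$ and $i\le t+L$. If $L=\mathrm{gt}$, set $M_t=X_t$. Let $\Delta_t=\mathbb E(M_t-A_t)^2$.
> 4. Set
> $$v_t=\frac{s_t-A_t}{\sqrt{D_t+1/h}},\qquad z_t=\frac{M_t-A_t}{\sqrt{\Delta_t}},\qquad \tau_t=\sqrt{\frac{\Delta_th}{(\Lambda^2+1)(1+D_th)-\Delta_th}} .$$
> With $G_t(\theta)=\int_0^\theta\tanh\big(x/(\Lambda\tau_t)\big)\varphi(x)\,dx$, compute the score
> $$\sigma_t=G_t(\tau_tv_t)+\tanh(v_t/\Lambda)\,\big[\Phi(z_t/\Lambda)-\Phi(\tau_tv_t)\big].$$
> 5. Pay $w_t=\psi\big(\underline u+C(h)+b_t(\sigma_t-\mathbb E\sigma_t)\big)$, with the slope $b_t$ given in (9).

For large $\Lambda$ and small $hD$, the score is nearly proportional to $(s_t-A_t)(M_t-A_t)$. A creator is thus rewarded for departing from the model in the direction that other evidence confirms. The remaining terms keep the score bounded and make honest reporting strictly optimal.

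**Proposition 2 (Hindsight Scoring Sustains Precision).** For each $\eta>0$ there are $\Lambda$ and $\delta>0$, depending only on $\eta$, with the following property. Let $h\ge h_K$ and $\Delta:=D-Q_L(h)-hD^2$. Suppose that $hD<\delta$ and $r^2c^2h^3<\delta\Delta$. Then, for all large $T$, obedience is an equilibrium of Mechanism 1. It sustains $K$, and

$$
B_L(K)\le\Psi(h)+(1+\eta)\frac{2rc^2h^3}{\Delta}.
$$

For $L\in\{0,\mathrm{gt}\}$ the equilibrium outcome is unique.

### 4.2 The Cost Frontier

The two bounds meet when individual contributions are small.

**Definition 2 (Granular Markets).** A sequence of markets $(S,c,r,\underline u,K)$ is *granular* if $a$ is bounded away from zero, $h_K/K\to0$, and $r^2c^2h_K^3K\to0$.

The second condition says that one creator knows much less than the model. The third says that the pay fluctuations needed to motivate her are small relative to her wealth. Her risk premium can still far exceed her effort cost. For example, with $c$ and $r$ fixed, this happens whenever $K^{-1}\ll h_K\ll K^{-1/3}$. We write $f\sim g$ for $f/g\to1$.

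**Theorem 3 (The Price of Precision).** Along any granular sequence of markets, with any settlement regimes $L$,

$$
B_L(K)\ \sim\ \inf_{h\ge h_K}\left\{\Psi(h)+\frac{2rc^2h^3}{1/K-Q_L(h)}\right\},
$$

and Mechanism 1 attains this cost.

The design problem therefore reduces to choosing one number. The intermediary may buy more data than the released model needs, $h>h_K$, and keep the excess private to widen the verification gap.

## 5 Long-Run Consequences: Hindsight, Withholding and the Curse of Precision

### 5.1 Hindsight Replaces Ground Truth

**Theorem 4 (The Value of Ground Truth).** Along any granular sequence of markets,

$$
B_{\rm gt}(K)-B_{\rm obs}(K)\sim2rc^2h_K^3K,\qquad B_\infty(K)-B_{\rm obs}(K)\sim\frac1a\cdot2rc^2h_K^3K .
$$

Both premiums are attained by Mechanism 1 with $h=h_K$, which publishes every submission unaltered.

Later submissions eventually expose a fraction $a$ of the model's squared error, to first order. This gap is a free by-product of keeping the model current, and widening it costs more than it saves. With $a=1/2$, having no ground truth doubles the premium. With $a=0.1$, it multiplies the premium by ten.

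### 5.2 Payment on Delivery Calls for Withholding

We now specialize to power laws. Fix $\alpha\in(0,1)$ and let $N\ge1$ creators arrive per unit of calendar time. The *power-law market* has spectral density

$$
S_N(\omega)=N(1+N|\omega|)^{-1/(1-\alpha)},\qquad|\omega|\le\pi .
$$

This is a fixed spectrum in calendar time, cut off at the highest frequency that arrivals can resolve. The data flow per unit of time is $Nh$. By Lemma 9, $P(h)$ is asymptotically proportional to $(Nh)^{-\alpha}$, and $a\to\alpha$, when the flow is large and each contribution is small.

**Theorem 5 (Optimal Withholding).** Consider a granular sequence of power-law markets with fixed $\alpha$ and $K\to\infty$. Suppose that incentive costs dominate, meaning $\Psi(h_K)=o(rc^2h_K^3K)$. Then

$$
\frac{B_0(K)}{B_\infty(K)}\ \longrightarrow\ (3+\alpha)\Big(1+\frac\alpha3\Big)^{3/\alpha}\ \in\ \Big(3e,\ \frac{256}{27}\Big).
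$$

Mechanism 1 asymptotically attains $B_0(K)$ with $h=(1+\alpha/3)^{1/\alpha}h_K$. In the limit, its released model has a fraction $3/(3+\alpha)$ of the precision that its data would support.

Here the model is degraded only so that the intermediary knows something creators do not. The result also gives a reason to prefer royalties to one-time buyouts that is unrelated to bargaining power: waiting cuts the cost by a factor of more than eight.

### 5.3 The Curse of Precision under Every Mechanism

Spending per unit of calendar time is $NB_L(K)$. We write $f\asymp g$ when $f/g$ is eventually bounded above and below by positive constants.

**Theorem 6 (Scaling Laws with Hidden Effort).** Consider power-law markets with $\alpha$, $c$, $r$ and $\underline u$ fixed. The following hold for every $L$, including $L=\mathrm{gt}$.

1. If $\underline u>0$ and the number of creators is chosen freely, then as $K\to\infty$,
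$$
\inf_NNB_{\rm obs}(K)\asymp K^{1/\alpha},\qquad\inf_NNB_L(K)\asymp K^{1/\alpha+1/3}.
$$
2. Suppose that $\underline u=0$ and precision $K$ earns revenue $K$ per unit of time. As $N\to\infty$, the highest precision that covers its cost and the highest surplus are both of order
$$
N^{\alpha/(2-\alpha)}\ \text{ with contractible effort},\qquad N^{\min\{\alpha/(2-\alpha),\ 2\alpha/3\}}\ \text{ with hidden effort}.
$$
These orders differ exactly when $\alpha>1/2$.

Theorem 6 does not assume granularity. By part 1, the effective price of a unit of human information grows like $K^{1/3}$. Error falls with data at exponent $\alpha$, but falls with money only at exponent $3\alpha/(3+\alpha)$. Part 2 shows that the loss is most severe for technologies that learn quickly. As $\alpha$ approaches one, the case of precision linear in data, the growth exponent drops from one to two-thirds. No market power, myopia or assumed bias is involved.

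**Remark (Other Preferences).** The exponents do not depend on square-root utility. Let $u$ be increasing and finite on $[-w_0,\infty)$, with $w_0>0$, $u(0)=0$, $u'(0)=1$ and $\underline u<\sup u$. Suppose its inverse has a continuous second derivative that is at least some $r>0$. Exponential and logarithmic utility with a payment floor both qualify. Then Theorem 6 still holds (Appendix D).

### 5.4 Remaining Challenges

For $L\ge1$, Mechanism 1 may have other equilibria, and we do not know the cost of eliminating them. Its payments can be slightly negative. Banning negative payments preserves all our lower bounds and part 1 of Theorem 6, but may raise the other costs. We assume that each creator contributes once and that costs and drift are known. Finally, creators see the same answers that users see. A firm that could keep its contributors away from the deployed model would not be subject to our lower bounds.

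## 6 Conclusion

When creators can consult the model they help to train, human information can be bought only against what the buyer knows, or will learn, and has not yet released. In the economy studied here, this gap determines the cost of precision. Deferred payment supplies it at a rate set by the learning curve, while immediate payment requires a weakened public model. Under either arrangement the gap shrinks as the model improves, so optimal design reduces the curse of precision but cannot remove it.

# Technical Appendices

## A Properties of Learning Curves

Write $Q_{-1}=P$ and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f$, with $S$ normalized so that $\operatorname{Var}X_0=\langle S\rangle$. Under constant effort $h$, the signals have spectral density $1+hS$. Kolmogorov's prediction formula (Brockwell and Davis, 1991, §5.8) and Wiener's (1949) smoothing formula give

$$
\log\big(1+hP(h)\big)=\langle\log(1+hS)\rangle,\qquad Q_\infty(h)=\Big\langle\frac S{1+hS}\Big\rangle. \tag{2}
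$$

In particular, $P$ and $Q_\infty$ are differentiable for $h>0$, and $P(h)\to\operatorname{Var}X_0$ as $h\to0$.

**Lemma 7 (Tangent Inequality).** Fix $h>0$ and $L\in\{-1,0,\dots,\infty\}$, and let $q=Q_L(h)$. There are numbers $(g_j)_{j\le L}$ with $|g_j|\le P(h)$ and $h\sum_jg_j^2\le q$ such that, for every finitely supported nonnegative sequence $(m_j)$,

$$
\operatorname{Var}\big(X_0\mid\sqrt{m_j}X_j+n_j,\ j\le L\big)\ \ge\ q+\sum_{j\le L}g_j^2(h-m_j).
$$

*Proof.* Let $\xi$ be the residual of $X_0$ given the precision-$h$ signals at dates $j\le L$, and let $g_j=\operatorname{Cov}(\xi,X_j)$. Then $g_j$ is the covariance of the residuals of $X_0$ and $X_j$. Both residuals have variance at most $P(h)$, so $|g_j|\le P(h)$.

Since $\xi$ is orthogonal to $\sqrt hX_j+n_j$, we can write $\xi=\xi^X-\sqrt h\sum_jg_jn_j$, with $\xi^X$ in the closed linear span of $X$. Hence

$$
\operatorname{Var}\xi^X=q-h\sum_jg_j^2\ge0,\qquad\operatorname{Cov}(\xi^X,X_0)=q .
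$$

The variable $\xi'=\xi^X-\sum_j\sqrt{m_j}\,g_jn_j$ is orthogonal to $\sqrt{m_j}X_j+n_j$ for every $j\le L$. So the residual $e$ of $X_0$ given these new signals has $\operatorname{Cov}(e,\xi')=q$. Therefore $\operatorname{Var}e\ge2q-\operatorname{Var}\xi'$, which is the claim. ∎

**Lemma 8 (Shape of the Curves).**

1. Each $Q_L$, including $P$, is nonincreasing in $h$ and concave in $1/h$, hence continuous on $(0,\infty)$. For $\eta>0$, we have $D-P((1+\eta)h_K)\ge aD\eta/(1+\eta)$.
2. $D-Q_\infty(h_K)=D(a+h_KD)/(1+h_KD)$.
3. $(D-Q_\infty(h))/h^2$ is nonincreasing on $h\ge h_K$.

*Proof.* The error of any fixed finite linear combination of the observations $X_j+n_j/\sqrt h$ is affine and nondecreasing in $1/h$. The function $Q_L$ is the infimum of these errors. Bounding $P$ by its tangent at $1/h_K$ completes part 1.

By (2),

$$
Q_\infty(h)=\frac d{dh}\log(1+hP(h))=\frac{P(h)+hP'(h)}{1+hP(h)},
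$$

which gives part 2. Also by (2), $Q_\infty$ is convex in $h$. So for $h\ge h_K$,

$$
D\ge P(h)\ge\frac{\log(1+hP(h))}h=\frac1h\int_0^hQ_\infty\ge Q_\infty(h)-\frac h2Q_\infty'(h).
$$

This says that the derivative of the function in part 3 is nonpositive. ∎

**Lemma 9 (Power-Law Markets).** Let $I=Nh$. There are $\kappa_0,\kappa>0$, depending only on $\alpha$, such that:

1. $P(h)\ge\kappa_0\min\{1,I^{-\alpha}\}$ for all $N\ge1$ and $h>0$.
2. If $I\to\infty$ and $hI^{-\alpha}\to0$, then $P(h)\sim\kappa I^{-\alpha}$ and $-hP'(h)/P(h)\to\alpha$.
3. If $K\to\infty$ and $K^{1/\alpha-1}/N\to0$, then $h_K$ eventually exists, $Nh_K\sim(\kappa K)^{1/\alpha}$, and $a\to\alpha$.

*Proof.* Let $p=1/(1-\alpha)>1$. Substituting $N\omega=I^{1-\alpha}x$ in (2) gives

$$
\log(1+hP(h))=\frac{hI^{-\alpha}}{2\pi}\int_{|x|\le\pi/(hI^{-\alpha})}\log\big(1+(I^{\alpha-1}+|x|)^{-p}\big)\,dx. \tag{3}
$$

Suppose $I\ge1$. If $hI^{-\alpha}\le1$, restricting (3) to $|x|\le1$ gives $P(h)\ge\pi^{-1}\log(1+2^{-p})I^{-\alpha}$. Otherwise $N<I^{1-\alpha}$, and (2) gives

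$$
P(h)\ge\min S_N\ge(2\pi)^{-p}N^{1-p}\ge(2\pi)^{-p}I^{-\alpha}.
$$

Monotonicity covers $I<1$, proving part 1.

Dominated convergence in (3) gives $P(h)\sim\kappa I^{-\alpha}$ with $\kappa=\frac1{2\pi}\int_{\mathbb R}\log(1+|x|^{-p})\,dx$. Consequently the concave functions $x\mapsto P(h/x)/P(h)$ converge pointwise to $x^\alpha$, and their derivatives at $1$ converge to $\alpha$. This proves part 2.

For part 3, apply part 2 at $h=x(\kappa K)^{1/\alpha}/N$ for fixed $x>0$. This gives $KP(h)\to x^{-\alpha}$. Continuity and monotonicity then locate $h_K$, and part 2 applies at $h_K$. ∎

## B Proofs for Section 3

Fix $T$, a mechanism, and an equilibrium that meets the participation constraints and has finite expected payments and errors. Let $\Omega$ collect all random seeds. Set $h_i=0$ for $i\notin\{1,\dots,T\}$, and write

$$
U_t=u(w_t),\qquad Z_t=X_t-A_t,\qquad\bar D=\operatorname{avg}\mathbb EZ_t^2,\qquad\bar h=\big(\operatorname{avg}\mathbb Eh_t^{3/2}\big)^{2/3}.
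$$

Finite expected pay gives $U_t\in L^2$, and participation then gives $\mathbb Eh_t^2<\infty$. We may assume $\bar D<\operatorname{Var}X_0$, so $\bar h>0$. By Jensen's inequality, $\operatorname{avg}\mathbb Eh_t\le\bar h\le(\operatorname{avg}\mathbb Eh_t^2)^{1/2}$.

### B.1 Data and Incentives

Each effort $h_i$ is a function of $\Omega$ and earlier signals. Given $\Omega$, the likelihood of $(y_1,\dots,y_k)$ is thus $\prod_{i\le k}\varphi(y_i-\sqrt{h_i}X_i)$. It follows that the posterior of $(X_1,\dots,X_T)$ given $(\Omega,y_1,\dots,y_k)$ is Gaussian, with the covariance it would have if the realized efforts had been fixed in advance. Lemma 7 therefore applies to each realization.

**Lemma 10 (Data Requirement).** $P(\bar h)\le\bar D$.

*Proof.* The answer $A_t$ is a function of $(\Omega,y_1,\dots,y_{t-1})$. Lemma 7 with $L=-1$ and $h=\bar h$ gives

$$
\mathbb EZ_t^2\ge P(\bar h)+\sum_{j<0}g_j^2(\bar h-\mathbb Eh_{t+j}).
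$$

Average over $t$, and use $\operatorname{avg}\mathbb Eh_{t+j}\le\bar h$ for each $j$. ∎

**Lemma 11 (Imitation Constraint).** Every unsupervised creator has $\operatorname{Cov}(U_t,Z_tn_t)\ge2c\,\mathbb Eh_t^{3/2}$.

*Proof.* Drop the index $t$ and fix $\lambda<0$. Whenever her equilibrium effort is $h$, let the creator exert $(\sqrt h+\lambda)^2$ instead. She reverses the sign of her signal if $\sqrt h+\lambda<0$, and then subtracts $\lambda A$. The result is

$$
\sqrt hX+n'+\lambda Z,
$$

where $n'=\pm n$ is standard normal and independent of all other primitives. She then submits what she would have submitted in equilibrium with effort $h$ and this signal.

For all payments, this deviation amounts to shifting $n$ by $\lambda Z$. Neither $h$ nor $Z$ depends on $n$. So her expected utility of money becomes $\mathbb E[U\mathcal L]$, where $\mathcal L=\exp(\lambda Zn-\lambda^2Z^2/2)$ has mean one.

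Let $\tilde U=U+1/r\ge0$ and $f_\lambda=2(\sqrt{\mathcal L}-1)/\lambda$. Since $2(\sqrt{\mathcal L}-1)\le\mathcal L-1$ and the deviation is unprofitable,

$$
\lambda\,\mathbb E[\tilde Uf_\lambda]\le\mathbb E[\tilde U(\mathcal L-1)]\le\frac c2\,\mathbb E\big[(\sqrt h+\lambda)^4-h^2\big]. \tag{4}
$$

As $\lambda\uparrow0$, $f_\lambda\to Zn$ pointwise. Moreover,

$$
\mathbb Ef_\lambda^2=8\lambda^{-2}\,\mathbb E\big(1-e^{-\lambda^2Z^2/8}\big)\le\mathbb EZ^2 .
$$

Hence $f_\lambda\to Zn$ weakly in $L^2$. Dividing (4) by $\lambda<0$ and taking the limit gives $\mathbb E[\tilde UZn]\ge2c\,\mathbb Eh^{3/2}$. Finally, $\mathbb E[Zn]=0$. ∎

### B.2 The Limits of Adaptive Verification

Let $\mathcal H_t$ be generated by $\Omega$ and the signals through date $\min\{t+L,T\}$. If $L=\mathrm{gt}$, let it be generated by all primitives. In either case $U_t$ is $\mathcal H_t$-measurable. Define

$$
J_t=\mathbb E\big[(\mathbb E[Z_tn_t\mid\mathcal H_t])^2\big].
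$$

**Lemma 12 (Verification Bound).** We have $\operatorname{avg}J_t\le\bar D$ and

$$
\operatorname{avg}J_t\le\bar D-Q_L(\bar h)+7\bar D\sqrt{\bar h\bar D}.
$$

*Proof.* Since $n_t$ is independent of $Z_t$,

$$
J_t=\mathbb EZ_t^2-\mathbb E\operatorname{Var}(Z_tn_t\mid\mathcal H_t). \tag{5}
$$

This gives the first bound and settles the case $L=\mathrm{gt}$. For the other regimes we bound the last term from below.

*Step 1: the conditional variance.* Given $\mathcal H_t$, write $Z_t=\hat Z_t+\xi$ and $n_t=\hat n_t-\sqrt{h_t}\,\xi$. Hats denote conditional means, and $\xi\sim\mathcal N(0,V_t)$ with $V_t=\operatorname{Var}(X_t\mid\mathcal H_t)$. Expanding the product gives $\operatorname{Var}(Z_tn_t\mid\mathcal H_t)=V_tY_t$, where

$$
Y_t=(\hat n_t-\sqrt{h_t}\hat Z_t)^2+2h_tV_t\ \ge\ \mathbb E[n_t^2\mid\mathcal H_t]-2\sqrt{h_t}\,|\hat n_t\hat Z_t| .
$$

*Step 2: linearizing the posterior variance.* Take $q=Q_L(\bar h)$ and $(g_j)$ from Lemma 7, and set

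$$
\ell_t=q+\sum_{j\le L}g_j^2(\bar h-h_{t+j}).
$$

This variable is $\mathcal H_t$-measurable, and $\ell_t\le V_t$. By Lemmas 7 and 10, $\ell_t\le2q\le2\bar D$. Since $Y_t\ge0$,

$$
V_tY_t\ge\max\{\ell_t,0\}\,Y_t\ge\ell_t\,\mathbb E[n_t^2\mid\mathcal H_t]-4\bar D\sqrt{h_t}\,|\hat n_t\hat Z_t| .
$$

We have $\mathbb E[h_t\hat n_t^2]\le\mathbb E[h_tn_t^2]=\mathbb Eh_t$ and $\mathbb E\hat Z_t^2\le\mathbb EZ_t^2$. So the Cauchy–Schwarz inequality gives

$$
\operatorname{avg}\mathbb E[V_tY_t]\ge\operatorname{avg}\mathbb E[\ell_tn_t^2]-4\bar D\sqrt{\bar h\bar D}. \tag{6}
$$

*Step 3: targeted checking.* Set $g_j=0$ for $j>L$, and let $\zeta_i=\sum_{t=1}^Tg_{i-t}^2(n_t^2-1)$. As in Lemma 10, $\operatorname{avg}\mathbb E\ell_t\ge q$. Collecting the terms that contain each $h_i$,

$$
\operatorname{avg}\mathbb E[\ell_tn_t^2]\ge q-\frac1T\sum_{i=1}^T\mathbb E[h_i\zeta_i].
$$

The variables $n_t^2-1$ are independent, with mean $0$, variance $2$ and fourth moment $60$. Thus $\mathbb E\zeta_i^4\le60(\sum_jg_j^4)^2$. Lemmas 7 and 10 give $\sum_jg_j^4\le\bar D^3/\bar h$, so

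$$
\|\zeta_i\|_3\le\|\zeta_i\|_4\le3(\bar D^3/\bar h)^{1/2}.
$$

By Hölder's inequality, $\mathbb E[h_i\zeta_i]\le\|h_i\|_{3/2}\|\zeta_i\|_3$. By Jensen's inequality, $\frac1T\sum_i\|h_i\|_{3/2}\le\bar h$. Hence

$$
\operatorname{avg}\mathbb E[\ell_tn_t^2]\ge q-3\bar D\sqrt{\bar h\bar D}.
$$

Combining this with (5) and (6) proves the lemma. ∎

### B.3 Limits of Market Design (Proof of Proposition 1)

We have $\mathbb Ew_t=\psi(\mathbb EU_t)+\frac r2\operatorname{Var}U_t$. Participation and the convexity of $\psi$ give

$$
\operatorname{avg}\mathbb Ew_t\ \ge\ \psi\Big(\underline u+\frac c2\operatorname{avg}\mathbb Eh_t^2\Big)+\frac r2\operatorname{avg}\operatorname{Var}U_t\ \ge\ \Psi(\bar h)+\frac r2\operatorname{avg}\operatorname{Var}U_t. \tag{7}
$$

Take a sequence that sustains $K$ at finite cost, and pass to a subsequence attaining the lower limit of its cost. By (7), $\operatorname{avg}\mathbb Eh_t^2$ is bounded, so we may assume that $\bar h\to h$. Lemma 10 and $D<\operatorname{Var}X_0$ give $h>0$ and $P(h)\le D$.

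By Hölder's inequality, supervised creators contribute at most

$$
(\operatorname{avg}\mathbb Eh_t^2)^{3/4}\big(2\lceil\sqrt T\rceil/T\big)^{1/4}=o(1)
$$

to $\bar h^{3/2}$. For every other creator, Lemma 11 and the $\mathcal H_t$-measurability of $U_t$ give $2c\,\mathbb Eh_t^{3/2}\le(J_t\operatorname{Var}U_t)^{1/2}$. Averaging and applying Cauchy–Schwarz,

$$
4c^2h^3-o(1)\le(\operatorname{avg}J_t)(\operatorname{avg}\operatorname{Var}U_t). \tag{8}
$$

Now (7), (8) and the two bounds of Lemma 12 give both versions of (1).

With contractible effort, (7) and Lemma 10 still hold and give the stated lower bound. It is attained by requiring constant effort $h$, paying $\Psi(h)$ and releasing posterior means. ∎

## C Proofs for Section 4

### C.1 Hindsight Scoring (Proof of Proposition 2)

*Step 1: accuracy and the gap.* Suppose all creators obey. Published signals have precision $h_K$, so $D_t\downarrow P(h_K)=D$ and the accuracy target is met.

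The published data are garblings of earlier raw submissions. Hence $A_t$ is also the conditional mean of $M_t$ given the published data. It follows that $(X_t-A_t,M_t-A_t)$ is Gaussian and independent of the releases through date $t$, with variances $D_t,\Delta_t$ and covariance $\Delta_t$. Neither variable depends on creator $t$'s noise or actions.

Let $R=\operatorname{Var}(X_0\mid y_j,\ j\le L,\ j\ne0)$ under constant effort $h$, with $R=0$ if $L=\mathrm{gt}$. Then $R\le D$ and $Q_L(h)=R/(1+hR)\ge R-hD^2$. Every unsupervised creator has at least $\sqrt T$ creators on each side. By martingale convergence, uniformly over these creators,

$$
D_t\to D,\qquad\Delta_t\to D-R\ge\Delta .
$$

So for large $T$ we have $hD_t<\delta$ and $r^2c^2h^3<\delta\Delta_t$.

*Step 2: reporting.* Fix an unsupervised creator $t$, and suppose the others obey. Say she exerts effort $x\ge0$. Let $v=(y_t-\sqrt xA_t)/\sqrt{1+D_tx}$. This is standard normal, and its correlation $\rho\ge0$ with $z_t$ satisfies $\rho^2=\Delta_tx/(1+D_tx)$. Therefore $\mathbb E[\Phi(z_t/\Lambda)\mid v]=\Phi(\tau(x)v)$, where

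$$
\tau(x)^2=\frac{\rho^2}{\Lambda^2+1-\rho^2}=\frac{\Delta_tx}{(\Lambda^2+1)(1+\tilde Dx)},\qquad\tilde D=D_t-\frac{\Delta_t}{\Lambda^2+1}\in(0,D_t].
$$

Note that $\tau(h)=\tau_t$.

Let $k(\theta)=\tanh(\theta/(\Lambda\tau_t))$. Through her submission she can choose $\theta=\tau_tv_t$ freely, and her expected score is

$$
G_t(\theta)+k(\theta)\big[\Phi(\tau(x)v)-\Phi(\theta)\big].
$$

Its derivative in $\theta$ is $k'(\theta)[\Phi(\tau(x)v)-\Phi(\theta)]$, with $k'>0$. So the unique maximizer is $\theta=\tau(x)v$, and the maximum is $G_t(\tau(x)v)$. When $x=h$, this maximizer is the honest submission.

*Step 3: effort.* The function $G_t$ is even, and $G_t'(\theta)/\theta=k(\theta)\varphi(\theta)/\theta$ is positive and decreasing for $\theta>0$. Hence $\mathbb EG_t(\tau v)$ is increasing and concave in $\tau^2$. Also $\tau(x)^2$ is concave in $x$. So for $b_t>0$ her objective $b_t\mathbb EG_t(\tau(x)v)-C(x)$ is strictly concave.

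Since $\tau'(h)=\tau_t/(2h(1+\tilde Dh))$, the unique maximizer is $x=h$ when

$$
b_t=\frac{2ch^2(1+\tilde Dh)}{\tau_t\mu_t},\qquad\mu_t=\mathbb E\big[v\tanh(v/\Lambda)\varphi(\tau_tv)\big]. \tag{9}
$$

Obedience is thus her unique best response, including against joint deviations in effort and report. It gives her expected payoff $\underline u$.

If $L\in\{0,\mathrm{gt}\}$, her problem does not depend on later creators. Induction on $t$ then shows that all creators obey almost surely in every equilibrium.

*Step 4: cost and feasibility.* From (9),

$$
b_t^2=\frac{4c^2h^3}{\Delta_t}\cdot\frac{(\Lambda^2+1)(1+\tilde Dh)^3}{\mu_t^2}. \tag{10}
$$

Fix $\Lambda$ and let $\delta\to0$. At $x=h$, each of $\rho^2$, $\tau_t^2$ and $\tilde Dh$ is at most $\delta$. Also $|G_t(\tau_tv)|\le\tau_t|v|$. By dominated convergence, uniformly in the remaining parameters,

$$
\frac{b_t^2\,\mathbb E\sigma_t^2}{4c^2h^3/\Delta_t}\ \longrightarrow\ \frac{(\Lambda^2+1)\;\mathbb E\tanh^2(v/\Lambda)\;\mathbb E\big(\Phi(z/\Lambda)-\frac12\big)^2}{\varphi(0)^2\,\big(\mathbb E[v\tanh(v/\Lambda)]\big)^2},
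$$

where $v$ and $z$ are standard normal. As $\Lambda\to\infty$, the three expectations on the right are asymptotic to $\Lambda^{-2}$, $\varphi(0)^2\Lambda^{-2}$ and $\Lambda^{-1}$, so the right side tends to $1$. Choose $\Lambda$ large, and then $\delta$ small, so that $\operatorname{Var}U_t\le(1+\eta)4c^2h^3/\Delta_t$.

Since $0\le G_t\le\frac12$ and $\mathbb E\sigma_t=\mathbb EG_t(\tau_tv)$, we have $|\sigma_t-\mathbb E\sigma_t|\le\frac32$ for every submission. By (10), $r^2b_t^2$ is at most $\delta$ times a constant that depends on $\Lambda$. Shrinking $\delta$ ensures $rb_t\le\frac23$, so the promised utility is always at least $-1/r$ and the payments deliver it.

Finally, $\mathbb Ew_t=\Psi(h)+\frac r2\operatorname{Var}U_t$. Letting $T\to\infty$ proves the bound. ∎

### C.2 The Price of Precision (Proof of Theorem 3)

Let $F(h)$ be the expression minimized in Theorem 3, and let $\underline F(h)\le F(h)$ be the one in (1). Infima are over $h\ge h_K$ unless stated otherwise. Let $a_0>0$ be a lower bound on $a$. Fix $\eta\in(0,1]$, and write $h^+=(1+\eta)h$ and $\gamma=a_0\eta/2$. By Lemma 8,

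$$
D-Q_L(h^+)\ge D-P(h_K^+)\ge\gamma D\qquad\text{for all }h\ge h_K. \tag{11}
$$

Choose $m\ge2$ with $m^{5/2}\ge16/\gamma$. Let $F^\circ$ be the infimum of $F$ on $[h_K^+,2mh_K]$. The following estimates hold far enough along the sequence.

First let $h\le mh_K$. Then $7D\sqrt{hD}\le\eta\gamma D$, so by (11) the denominator in $\underline F(h)$ is at most $(1+\eta)(D-Q_L(h^+))$. Also $\Psi(h^+)\le(1+\eta)^4\Psi(h)$. Hence $\underline F(h)\ge(1+\eta)^{-4}F(h^+)$.

Next let $h=xh_K$ with $x>m$. The denominator in $\underline F(h)$ is at most $2D\sqrt x$. So its second term is at least $2rc^2\cdot8h_K^3/(\gamma D)$, and (11) gives $\underline F(h)\ge F(h_K^+)$.

Together these cases give $\inf\underline F\ge(1+\eta)^{-4}F^\circ$.

On $[h_K^+,2mh_K]$, granularity and (11) imply the hypotheses of Proposition 2, with $\Delta\ge(D-Q_L(h))/(1+\eta)$. So Mechanism 1 achieves a cost of at most $(1+\eta)^2F^\circ$. With Proposition 1, we conclude that $B_L(K)$ and $\inf F$ both lie between $(1+\eta)^{-4}F^\circ$ and $(1+\eta)^2F^\circ$. Let $\eta\to0$. ∎

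## D Proofs for Section 5

### D.1 The Value of Ground Truth (Proof of Theorem 4)

Let $L\in\{\infty,\mathrm{gt}\}$. The denominator in (1), divided by $h^3$, is nonincreasing on $h\ge h_K$. For $L=\infty$ this uses part 3 of Lemma 8. The infimum in (1) is therefore attained at $h_K$, where $\Psi(h_K)=B_{\rm obs}(K)$.

At $h_K$, the denominator in (1) and the gap $\Delta$ of Proposition 2 are both asymptotic to $D$ when $L=\mathrm{gt}$. By part 2 of Lemma 8, both are asymptotic to $aD$ when $L=\infty$. Granularity thus lets us apply Proposition 2 at $h_K$ with any $\eta>0$, and the two bounds on the premium match. ∎

### D.2 Optimal Withholding (Proof of Theorem 5)

Let $I=Nh_K$. For large $K$, part 1 of Lemma 9 gives $I^{-\alpha}\le1/(\kappa_0K)$. So $I\to\infty$ and $h_KI^{-\alpha}\to0$.

We have $Q_0=P/(1+hP)$. Part 2 of Lemma 9 therefore gives $KP(xh_K)\to x^{-\alpha}$ and $KQ_0(xh_K)\to x^{-\alpha}$. By monotonicity, the convergence is uniform on bounded subsets of $[1,\infty)$.

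Divide $F(xh_K)$ by $2rc^2h_K^3K$. The result is always at least $x^3$, so only bounded $x$ matter. For such $x$, the first term vanishes because $\Psi(xh_K)\le x^4\Psi(h_K)$. Theorem 3 gives

$$
\frac{B_0(K)}{2rc^2h_K^3K}\ \longrightarrow\ \min_{x>1}\frac{x^3}{1-x^{-\alpha}}=\frac{3+\alpha}\alpha\Big(1+\frac\alpha3\Big)^{3/\alpha}.
$$

The minimizer has $x^{-\alpha}=3/(3+\alpha)$, and Proposition 2 applies there. The released share of precision is $KP(xh_K)\to x^{-\alpha}$.

Theorem 4 gives $B_\infty(K)\sim2rc^2h_K^3K/\alpha$, which yields the stated ratio. With $\beta=\alpha/3$, that ratio equals $3(1+\beta)^{1+1/\beta}$. It increases from $3e$ to $256/27$ as $\beta$ goes from $0$ to $\frac13$. ∎

### D.3 Scaling Laws (Proof of Theorem 6)

*Limits on every mechanism.* Let $K>1/\kappa_0$ and $I_K=(\kappa_0K)^{1/\alpha}$. By Lemma 9, $P(h)\le1/K$ requires $Nh\ge I_K$. Proposition 1 with denominator $D$ gives

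$$
NB_L(K)\ \ge\ N\underline u+\frac{cI_K^2}{2N}+\frac{2rc^2I_K^3K}{N^2}. \tag{12}
$$

The first two terms also bound $NB_{\rm obs}(K)$ from below.

For part 1, the first two terms sum to at least $\sqrt{2c\underline u}\,I_K$. The first and third sum to at least $(2rc^2\underline u^2K)^{1/3}I_K$, since $x+y\ge x^{2/3}y^{1/3}$.

For part 2, revenue covers cost only if each term of (12) is at most $K$. The second term forces $K=O(N^{\alpha/(2-\alpha)})$. With hidden effort, the third also forces $K=O(N^{2\alpha/3})$. Surplus is at most $K$, so it obeys the same bounds.

*Constructions.* Each choice below has $K\to\infty$ and $K^{1/\alpha-1}/N\to0$. By Lemma 9, $h_K\sim(\kappa K)^{1/\alpha}/N$, $a\to\alpha$ and $h_KD\to0$.

With hidden effort, use Mechanism 1 with $h=2h_K$ and payment on delivery, which is allowed in every regime. By Lemma 8, its gap $\Delta$ is eventually at least $\alpha D/4$. So whenever $h_K^3K$ is below a small constant, Proposition 2 gives

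$$
B_L(K)\le\Psi(2h_K)+O(h_K^3K). \tag{13}
$$

Let $\nu>0$ be a sufficiently small constant. For part 1, take $N=K^{1/\alpha}/\nu$ with contractible effort, so that $h_K=O(\nu)$. Take $N=K^{1/\alpha+1/3}/\nu$ with hidden effort, so that $h_K^3K=O(\nu^3)$. In both cases the cost per creator is $O(1)$, as required. By (10), $b_t=O(\nu^{3/2})$, so all payments are positive when $\nu$ is small.

For part 2, take $K=\nu N^\chi$, where $\chi$ is the claimed exponent. Then $h_K\to0$ and

$$
N\Psi(2h_K)=O(K^{2/\alpha}/N)=O(\nu^{2/\alpha-1})K.
$$

With hidden effort we also have $Nh_K^3K=O(\nu^{3/\alpha})K$. In particular $h_K^3K\to0$, so (13) applies. For small $\nu$ the total cost is at most $K/2$. Both the precision and the surplus are then of order $N^\chi$. ∎

*Other preferences.* Under the assumptions of the Remark, $w\ge\psi(u(w))$ and $u$ is bounded below. Appendix B uses only these two facts for its lower bounds, so (12) still holds.

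The constructions specify utilities, so their incentive properties do not depend on $u$. For small $\nu$, these utilities lie in a compact interval that contains $0$ and is interior to the range of $u$. On that interval, $u^{-1}(U)\le U+r'U^2/2$ for some constant $r'$. The cost bounds above therefore hold with different constants. ∎
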